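# Mixing of Unadjusted Hamiltonian Monte Carlo beyond the Reach of Markovian Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unadjusted Hamiltonian Monte Carlo (uHMC) for $n$ interacting particles in non-convex confining potentials. If the interaction is small in *operator norm*, we show that the chain converges in $L^2$-Wasserstein distance with constants independent of $n$ and of the step size. Its total variation mixing time is then $O(\log n)$. This covers spin glasses at high temperature, where Dobrushin-type conditions fail by a factor of order $\sqrt n$. We also show that the result cannot be obtained by coupling two copies of the chain step by step. For any number of Verlet steps per transition, there is a Sherrington–Kirkpatrick model with continuous spins and arbitrarily weak interaction for which uHMC mixes in $O(\log n)$ steps, while every Markovian coupling needs $e^{\Omega(n)}$ steps to meet. The upper bound uses a separate one-shot coupling for each particle.

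## 1. Introduction

Mixing times of Markov chains on $\mathbb R^d$ are usually bounded in one of two ways. Analytic methods start from a functional inequality for the invariant measure. Probabilistic methods couple two copies of the chain, one transition at a time, until they meet. This paper treats a class of high-dimensional, non-convex sampling problems in which the invariant measure is unknown and the second method provably fails.

Unadjusted Hamiltonian Monte Carlo (uHMC) draws a Gaussian velocity, runs the Verlet integrator with step size $h$ for a time $T$, and repeats. Its invariant measure $\tilde\mu$ differs from the target $\mu\propto e^{-U}$. In simulations of large systems, $h$ is kept fixed as the number $n$ of particles grows. The error per particle can then be small, but $\tilde\mu$ and $\mu$ become nearly singular, even for product targets. Estimates based on a functional inequality for $\mu$, such as those in [8], stop at the level of this bias. They do not show that the chain forgets its initial state.

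Bou-Rabee and Eberle [4] used a one-shot coupling [20] to turn Wasserstein convergence of uHMC into a total variation (TV) mixing time of order $\log d$ at fixed $h$. Versions for KL and Rényi divergences are given in [6]. The Wasserstein convergence is a hypothesis, and [4] verifies it in two cases. In the first, $U$ is strongly convex beyond a distance that does not grow with the dimension [5]. In the second, $U$ describes particles with a weak mean-field interaction [7]. The particlewise couplings of [7, 11] need a condition of Dobrushin type: the *absolute values* of the influences between one particle and all the others must have a small sum.

That condition ignores cancellations. A Sherrington–Kirkpatrick (SK) matrix has bounded operator norm, but its absolute row sums are of order $\sqrt n$. For Gibbs measures, a small operator norm is known to imply functional inequalities [1, 2, 12, 17]. The proofs use the explicit density, which is not available for $\tilde\mu$. The closest result for discretized dynamics is due to Liu, Majka and Monmarché [18]. They prove $L^2$-Wasserstein contraction for Euler schemes with Lipschitz interactions. Their coupling is synchronous, and they need the noise to be large compared with the non-convexity.

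We prove two results. Let the particles live in $\mathbb R^k$, let the force be $L$-Lipschitz, and let each particle be confined with strength $K$ at distances beyond $R$. Theorem 3 states that

$$
\mathcal W^2(\nu\tilde\pi^m,\nu'\tilde\pi^m)\le M e^{-KT^2m/M}\,\mathcal W^2(\nu,\nu'),\qquad M=e^{C_0(k+LR^2)},
$$

for the uHMC kernel $\tilde\pi$, whenever the interaction has operator norm at most $K/M$. Here $C_0$ is universal. The barriers may have any height, and the force need not be a gradient. Logarithmic TV mixing and a dimension-free Poincaré inequality for $\tilde\mu$ follow.

Theorem 6 gives SK models in this class for which every Markovian coupling started at distance of order $\sqrt n$ satisfies

$$
\mathbb P[\text{the copies meet by time }t]\le C\,t\,e^{-c'n}.
$$

Kumar and Ramesh [15] proved an exponential separation of this kind for the Jerrum–Sinclair chain on matchings. For kinetic Langevin dynamics with quadratic potential, Markovian couplings can miss the optimal asymptotic rate [3]. The failure of particular couplings in spin glasses is known in physics as damage spreading [9, 10]. Theorem 6 applies to all Markovian couplings, at arbitrarily weak interaction.

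The proof of Theorem 3 follows a discrepancy at a single particle, as in Dobrushin's method. After each step we rewrite the discrepancy as a change of that particle's *most recent velocity*, by a one-particle version of the one-shot map of [4]. The perturbed system then has a square-integrable density with respect to the unperturbed one, uniformly in time. All errors can therefore be measured under one probability law and summed over the particles in $\ell^2$. This preserves the cancellations in the interaction.

The constant $C_0$ is not optimized and, unlike the rate in [7], ours depends on $k$. The lower bound uses a specially chosen one-particle potential. It implies that unbiased estimators which run a Markovian coupling until meeting, as in [13], can be exponentially expensive for a uHMC chain that mixes in logarithmic time.

## 2. Main Results

### 2.1. Notation

Let $d=nk$ and write $x=(x^1,\dots,x^n)$ with $x^i\in\mathbb R^k$. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. The Euclidean $L^p$-Wasserstein distance is $\mathcal W^p$.

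For a $d\times d$ matrix $G$, let $G^\circ$ be obtained by setting the diagonal $k\times k$ blocks $G_{ii}$ to zero. Then $\|G-G^\circ\|\le\|G\|$ and $\|G^\circ\|\le2\|G\|$.

### 2.2. The uHMC Chain

Let $b:\mathbb R^d\to\mathbb R^d$ be a force field. For sampling, $b=-\nabla U$. Fix $T>0$ and $h>0$ with $T/h\in\mathbb N$. At times $t\in h\mathbb Z\cap[0,T]$, the Verlet positions $q_t=q_t(x,v)$ satisfy

$$
q_t=x+tv+\int b(q_s)\,\mathsf w_t(ds),\qquad \mathsf w_t=\frac{ht}2\,\delta_0+h\sum_{s\in h\mathbb Z,\ 0<s<t}(t-s)\,\delta_s. \tag{1}
$$

The exact flow, which we label $h=0$, satisfies (1) with $\mathsf w_t(ds)=(t-s)\,ds$ on $[0,t]$. In both cases $\mathsf w_t$ is a positive measure of mass $t^2/2$.

**Definition 1.** The uHMC kernel $\tilde\pi(x,\cdot)$ is the law of $q_T(x,\xi)$ with $\xi\sim\mathcal N(0,I_d)$. A *Markovian coupling* is a process $(X_t,Y_t)$, adapted to a filtration $(\mathcal F_t)$, such that the conditional laws of $X_{t+1}$ and $Y_{t+1}$ given $\mathcal F_t$ are $\tilde\pi(X_t,\cdot)$ and $\tilde\pi(Y_t,\cdot)$.

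The joint transition may depend on the whole past. The case $T=h$ is the unadjusted Langevin algorithm.

### 2.3. Assumptions

**Assumption 2.** The field $b$ is $C^1$, and there are constants $0<K\le\Lambda\le L$ and $R,\varepsilon\ge0$ such that:

- **(A1)** $\|Db(x)\|\le L$ for all $x$.
- **(A2)** If $x$ and $y$ differ only in particle $i$, and $|x^i-y^i|\ge R$, then
$$
(x^i-y^i)\cdot(b^i(x)-b^i(y))\le-K|x^i-y^i|^2,\qquad |b^i(x)-b^i(y)|\le\Lambda|x^i-y^i|.
$$
- **(A3)** $\|(Db(x))^\circ\|\le\varepsilon$ for all $x$.

The second inequality in (A2) always holds with $\Lambda=L$. Throughout, the duration satisfies

$$
LT^2\le1/100,\qquad \Lambda^2T^2\le K/4. \tag{2}
$$

There is no further restriction on $h$.

### 2.4. Convergence Bounds for uHMC

**Theorem 3.** *There is a universal constant $C_0$ with the following property. Suppose that Assumption 2 and (2) hold, and set*

$$
M=e^{C_0(k+LR^2)},\qquad c=KT^2/M.
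$$

*If $\varepsilon\le K/M$, then for all $p\in[1,2]$, $m\ge0$ and probability measures $\nu,\nu'$,*

$$
\mathcal W^p(\nu\tilde\pi^m,\nu'\tilde\pi^m)\le Me^{-cm}\,\mathcal W^p(\nu,\nu'). \tag{3}
$$

*The kernel $\tilde\pi$ has a unique invariant probability measure $\tilde\mu$, and $\tilde\mu$ has a finite second moment.*

*Proof.* Lemmas 10 and 11 below give (3) for Dirac measures and $p=2$, hence for $p\le2$. Integrating over a coupling of $\nu$ and $\nu'$ gives (3) in general. Banach's fixed point theorem, applied to a power of $\tilde\pi$, yields $\tilde\mu$. Uniqueness holds because $\delta_x\tilde\pi^m\to\tilde\mu$ weakly for every $x$. ∎

Summing (3) along the chain gives, for $\nu$ with finite second moment,

$$
\mathcal W^2(\nu,\tilde\mu)\le(2M/c)\,\mathcal W^2(\nu,\nu\tilde\pi). \tag{4}
$$

The next two corollaries assume the hypotheses of Theorem 3.

**Corollary 4 (Mixing time).** *Let $b=-\nabla U$, where $e^{-U}$ is integrable, $U\in C^3$ and $\|D^3U\|\le L_H$. Then*

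$$
\mathrm{TV}(\delta_x\tilde\pi^{m+1},\tilde\mu)\le\frac{6M^2}{c}\big(1+27dL_H^2T^6\big)^{1/2}\big(\sqrt d+T|b(x)|\big)\,e^{-cm}.
$$

*In particular, fix $k,K,L,R,T$, and suppose that $L_H$ and $|b(x)|$ grow at most polynomially in $n$. Then TV distance $\delta$ is reached in $O(\log(n/\delta))$ transitions, uniformly in $h$.*

*Proof.* By [4, Lemma 17], if $L(T^2+Th)\le1/6$, then

$$
\mathrm{TV}(\nu\tilde\pi,\nu'\tilde\pi)\le\tfrac32\big(T^{-2}+27dL_H^2T^4\big)^{1/2}\,\mathcal W^1(\nu,\nu').
$$

The normalization in [4], that $U$ is minimal at $0$, is achieved by a translation. Combine this bound with (3), (4) and $\|q_T(x,\xi)-x\|_2\le2T(\sqrt d+T|b(x)|)$, which follows from (1). ∎

**Corollary 5 (Fluctuations and bias).** *For Lipschitz $f\in C^1$,*

$$
\operatorname{Var}_{\tilde\mu}(f)\le\frac{2M^3}{K}\int|\nabla f|^2\,d\tilde\mu.
$$

*If $b=-\nabla U$ and $\mu\propto e^{-U}$ is a probability measure, then $\mathcal W^2(\mu,\tilde\mu)\le4M^2(L/K)\,h\sqrt d$.*

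*Proof.* By (13) below, $q_T$ is $1.01\,T$-Lipschitz in $v$. The Gaussian Poincaré inequality gives

$$
\operatorname{Var}_{\tilde\mu}(f)-\operatorname{Var}_{\tilde\mu}(\tilde\pi f)\le2T^2\int|\nabla f|^2\,d\tilde\mu.
$$

Apply this to $\tilde\pi^mf$, insert Lemma 10, and sum over $m$.

For the second claim, $\mu$ has a finite second moment by Theorem 3 with $h=0$. Start the exact flow from $\mu\otimes\mathcal N(0,I_d)$. By stationarity, $s\mapsto b(q_s)$ is $L\sqrt d$-Lipschitz in $L^2$. The two versions of $\mathsf w_t$ have equal mass, and their distribution functions differ by at most $th$. The quadrature error in (1) is therefore at most $LT^2h\sqrt d$ in $L^2$. Hence $\mathcal W^2(\mu,\mu\tilde\pi)\le2LT^2h\sqrt d$, and (4) applies. ∎

Thus a prescribed root-mean-square error per particle is attained with a step size independent of $n$.

### 2.5. Examples

Let $U(x)=\sum_iV_i(x^i)+W(x)$. Suppose that $\|D^2V_i\|\le L-K$ and

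$$
(z-z')\cdot(\nabla V_i(z)-\nabla V_i(z'))\ge2K|z-z'|^2\qquad\text{for }|z-z'|\ge R.
$$

Then Theorem 3 applies, with $\Lambda=L$, to *every* $W\in C^2$ with $\|D^2W\|\le K/(2M)$.

**Mean-field models.** For the models of [4, 7] with sufficiently weak interaction, we obtain Euclidean $\mathcal W^1$ and $\mathcal W^2$ bounds with a prefactor independent of $n$. The Euclidean $\mathcal W^1$ prefactor in [4] is of order $\sqrt n$.

**Spin glasses.** Let $k=1$ and $W(x)=\frac\beta2\,x\cdot Jx$, where $3J$ is a GOE matrix with off-diagonal variance $1/n$. This is the SK interaction. Outside an event of exponentially small probability, $\|J\|\le1$. Theorem 3 then applies for all $\beta\le K/(2M)$. A Dobrushin condition would require $\beta=O(n^{-1/2})$.

### 2.6. A Lower Bound for All Markovian Couplings

For $u\in\mathbb R^n$, put $|u|_p=(n^{-1}\sum_i|u_i|^p)^{1/p}$. Call a symmetric matrix $J$ *$\kappa$-spreading* if

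$$
\|J\|\le1\qquad\text{and}\qquad |u|_1+|Ju|_1\ge\kappa|u|_2\quad\text{for all }u.
$$

This is the inequality underlying Kashin's splitting [14]. By Lemma 14, the SK matrix is $\kappa$-spreading with high probability, for a universal $\kappa$. Consider

$$
U(x)=\sum_{i=1}^nV(x_i)+\frac\beta2\,x\cdot Jx,\qquad V(z)=Kz^2+S\ell^2\cos(z/\ell). \tag{5}
$$

**Theorem 6.** *Let $\kappa\in(0,1]$, $h>0$ and $T\in h\mathbb N$. There are $K,S>0$ such that, for every sufficiently small $\ell>0$, there is $\beta_0>0$ for which the following holds. Let $0<\beta\le\beta_0$, $n\in\mathbb N$, and let $J$ be $\kappa$-spreading.*

*(a) The potential (5) satisfies the hypotheses of Theorem 3 and Corollary 4, with constants independent of $n$ and $J$.*

*(b) For every $\delta>0$ there are $C,c'>0$, independent of $n$ and $J$, such that every Markovian coupling with $|X_0-Y_0|\ge\delta\sqrt n$ satisfies*

$$
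\mathbb P[X_s=Y_s\text{ for some }s\le t]\le C\,t\,e^{-c'n}\qquad\text{for all }t\in\mathbb N.
$$

The proof is in Section 5. A bounded look-ahead removes the obstruction. By (3), an optimal coupling of $\lceil c^{-1}\log(2M)\rceil$ transitions at once halves the expected distance, and this number does not depend on $n$.

## 3. Key Ingredients of the Upper Bound

In Sections 3 and 4, Assumption 2 and (2) hold, and $\varepsilon\le K/100$.

### 3.1. Blocks of Transitions

Let $m_*=\lfloor1/(100LT^2)\rfloor$ and $P=\tilde\pi^{m_*}$. Rescaling space and time by a common factor preserves the velocities and the quantities $LR^2$, $LT^2$, $KT^2$, $\Lambda T^2$ and $\varepsilon/K$. We may therefore assume

$$
m_*T^2=1,\qquad 1/200\le L\le1/100.
$$

Given the velocities $\xi_1,\dots,\xi_{m_*}$ of a block, put $v=T\sum_s\xi_s$ and $\omega=(\xi_s-Tv)_s$. Then $v\sim\mathcal N(0,I_d)$ is independent of $\omega$. Let $Q(x,v,\omega)$ be the position after the block, and set $A=\partial_xQ$ and $B=\partial_vQ$. By Lemma 12,

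$$
\|G-I\|\le1/40,\qquad\|G^\circ\|\le5\varepsilon\qquad\text{for }G\in\{A,\ B,\ A'B\}, \tag{6}
$$

where $A'$ is $A$ evaluated at any other point.

### 3.2. Near-Identity Images of a Gaussian Measure

Let $\gamma=\mathcal N(0,I_k)$, and set

$$
r=2R+1,\qquad\chi=e^{2k+2(40r)^2},\qquad\lambda=\frac K{256\chi}.
$$

Call a $C^1$ map $\Psi:\mathbb R^k\to\mathbb R^k$ *admissible* if $\|D\Psi-I\|\le1/2$ and $|\Psi(u)-u|\le40r$ everywhere.

**Lemma 7.** *If $\Psi$ is admissible, then $\int|F\circ\Psi|\,d\gamma\le\sqrt\chi\,\|F\|_{L^2(\gamma)}$ for all $F$. Moreover, $\gamma\wedge\Psi_\#\gamma$ has mass at least $1/(4\chi)$.*

*Proof.* The map $\Psi$ is a diffeomorphism. Let $\varrho=d\Psi_\#\gamma/d\gamma$ and $w=40r$. A change of variables and $w|u|\le|u|^2/4+w^2$ give

$$
\int\varrho^2\,d\gamma=\int\frac{e^{(|\Psi(u)|^2-|u|^2)/2}}{|\det D\Psi(u)|}\,\gamma(du)\le2^k\,2^{k/2}e^{3w^2/2}\le\chi.
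$$

The first claim follows by Cauchy–Schwarz. By Markov's inequality, $\{\varrho\le2\chi\}$ has $\Psi_\#\gamma$-measure at least $1/2$. On this set $\min(1,\varrho)\ge\varrho/(2\chi)$, which gives the second claim. ∎

### 3.3. A One-Shot Coupling for One Particle

Let $X_{t+1}=Q(X_t,v_t,\omega_t)$ be the $P$-chain started at $x$. Fix a particle $i$ and a unit vector $e\in\mathbb R^k$. Put $u_t=v_t^i$, and let $\zeta_t$ collect $\omega_t$ and the other components of $v_t$. Write $Q_t(y,u)$ for the block map with $\zeta_t$ held fixed and $u$ in place of $u_t$. Thus $X_{t+1}=Q_t(X_t,u_t)$.

We construct an auxiliary process

$$
Y_{t+1}=Q_t(X_t,\tilde u_t),\qquad z_t=Y_t^i-X_t^i.
$$

Note that $Y_{t+1}$ is generated from $X_t$, not from $Y_t$. By (6),

$$
|Y_t-X_t|\le\tfrac32|z_t|,\qquad|z_{t+1}|\le\tfrac{41}{40}|\tilde u_t-u_t|. \tag{7}
$$

Set $S_0(u)=u+e/4$ and $\tilde u_0=S_0(u_0)$. For $t\ge1$, define the one-shot map $S_t$ by

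$$
Q_t^i(X_t,S_t(u))=Q_t^i(Y_t,u).
$$

It is well defined because $u\mapsto Q^i_t(y,u)$ is a diffeomorphism, by (6). From (6) and (7),

$$
\|DS_t-I\|\le1/19,\qquad|S_t(u)-u|\le2|z_t|. \tag{8}
$$

If $|z_t|>r$, take $\tilde u_t=S_t(u_t)$.

If $|z_t|\le r$, use the following variant of the refined basic coupling of Luo and Wang [19]. Let $\mathsf m=\frac12(\gamma\wedge(S_t)_\#\gamma)$ and $\mathsf m'=(S_t^{-1})_\#\mathsf m$. Both measures are at most $\gamma/2$. Given $u_t$, use an independent uniform variable to set

$$
\tilde u_t=\begin{cases}u_t&\text{with probability }(d\mathsf m/d\gamma)(u_t),\\ S_t^2(u_t)&\text{with probability }(d\mathsf m'/d\gamma)(u_t),\\ S_t(u_t)&\text{otherwise,}\end{cases}
$$

where $S_t^2=S_t\circ S_t$.

Let $\mathcal G_t$ be generated by all the $\zeta_s$ and by the remaining randomness of the blocks $s<t$. In both cases, the conditional law of $\tilde u_t$ given $\mathcal G_t$ is $(S_t)_\#\gamma$. In the second case this holds because

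$$
\mathsf m+(S_t^2)_\#\mathsf m'+(S_t)_\#(\gamma-\mathsf m-\mathsf m')=(S_t)_\#\gamma.
$$

If $Y_t=X_t$, then $S_t$ is the identity and the processes stay together. Put $p_0=1$, and $p_t=\mathbb P[Y_t\ne X_t]$ for $t\ge1$.

**Lemma 8.** *We have $|z_t|\le5r$ for all $t\ge1$, and $\sqrt{p_t}\le2e^{-2\lambda t}$ for all $t\ge0$.*

*Proof.* First, $|z_1|\le r$. If $|z_t|\le r$, then $|z_{t+1}|\le5r$ by (7) and (8). In this case Lemma 7 also gives $Y_{t+1}=X_{t+1}$ with conditional probability at least $1/(8\chi)$.

If $|z_t|>r$, then $Y^i_{t+1}=Q_t^i(Y_t,u_t)$, and Lemma 13 gives $|z_{t+1}|\le(1-K/4)|z_t|$. So any $\lfloor8/K\rfloor$ consecutive times include one with $|z_t|\le r$. Consequently,

$$
p_t\le\exp\Big(-\frac{Kt/8-1}{8\chi}\Big)\le4e^{-4\lambda t}.\qquad∎
$$

### 3.4. A Gradient Estimate

Let $f\in C^1$ have bounded gradient, and let $m\ge1$. Put $f_t=P^{m-t}f$ and $g_t=\nabla f_t(X_t)$. Let $A_t,B_t$ be the Jacobians of the block from $X_t$ to $X_{t+1}$, and define

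$$
\Phi_t^i=\big|\big(((A_{t+1}B_t)^\circ)^{\top}g_{t+2}\big)^i\big|+\big|\big((B_{t+1}^\circ)^{\top}g_{t+2}\big)^i\big|.
$$

These quantities involve only the chain $X$. By (6),

$$
\sum_i(\Phi_t^i)^2\le(10\varepsilon)^2|g_{t+2}|^2. \tag{9}
$$

**Lemma 9.** *With $\chi_1=640r\chi$, for every $i$,*

$$
|\mathbb E(B_0^\top g_1)^i|\le0.26\,\|(B_0^\top g_1)^i\|_2+\chi_1\sum_{t=0}^{m-2}e^{-2\lambda t}\|\Phi_t^i\|_2+\chi_1e^{-2\lambda(m-1)}\|(B_{m-1}^\top g_m)^i\|_2.
$$

*Proof.* Choose $e$ in the direction of $\mathbb E(B_0^\top g_1)^i$. Put $\Delta_t=\mathbb E[f_t(Y_t)-f_t(X_t)]$ for $1\le t\le m$.

*The first block.* Shifting the Gaussian variable $u_0$ gives

$$
\Delta_1=\int_0^{1/4}\mathbb E\big[e\cdot(B_0^\top g_1)^i\,\exp(s\,e\cdot u_0-s^2/2)\big]\,ds.
$$

The exponential differs from $1$ by at most $(\exp(1/16)-1)^{1/2}\le0.26$ in $L^2$. Hence

$$
|\mathbb E(B_0^\top g_1)^i|\le0.26\,\|(B_0^\top g_1)^i\|_2+4|\Delta_1|. \tag{10}
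$$

*Moving the discrepancy to the next block.* Let $0\le t\le m-2$ and $Z(u,u')=Q_{t+1}(Q_t(X_t,u),u')$. We have $f_{t+1}=Pf_{t+2}$, and $Y_{t+1}$ is independent of the noise of block $t+1$. Also, $\tilde u_{t+1}$ has the same conditional law as $S_{t+1}(u_{t+1})$. Therefore

$$
\Delta_{t+1}-\Delta_{t+2}=\mathbb E\big[f_{t+2}(Z(\tilde u_t,u_{t+1}))-f_{t+2}(Z(u_t,S_{t+1}(u_{t+1})))\big].
$$

The two values of $Z$ have the same $i$-th component. We join them by a path along which this component is constant. For $s\in[0,1]$, let $a_s=u_t+s(\tilde u_t-u_t)$, and define $a_s'$ by

$$
Z^i(a_s,a'_s)=Z^i(\tilde u_t,u_{t+1}).
$$

Then $a'_1=u_{t+1}$ and $a'_0=S_{t+1}(u_{t+1})$. By (8) and Lemma 8, $|\dot a_s|\le20r$. Implicit differentiation and (6) give $|\dot a'_s|\le40r$. Since $Z^i$ is constant, only the off-diagonal blocks of the two Jacobians contribute to the derivative of $Z(a_s,a_s')$. Thus

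$$
\Big|\frac d{ds}f_{t+2}(Z(a_s,a_s'))\Big|\le40r\,\Phi_t^i(a_s,a_s'),
$$

where $\Phi^i_t$ is viewed, given $\mathcal G_t$, as a function of $(u_t,u_{t+1})$.

The path is constant if $\tilde u_t=u_t$, in particular if $t\ge1$ and $Y_t=X_t$. Otherwise $\tilde u_t=S_t^j(u_t)$ with $j\in\{1,2\}$. We bound the expectation by the sum of the two expressions obtained by substituting $S_t^j(u_t)$ for $\tilde u_t$.

In each of them, $u_t\mapsto a_s$ is admissible, by (8) and Lemma 8. For fixed $u_t$, the map $u_{t+1}\mapsto a_s'$ is also admissible. Indeed, its displacement is at most $40r$. Its derivative is the inverse of one block $B_{ii}$ times another, so it lies within $1/19$ of $I$.

Apply Lemma 7 first in $u_{t+1}$ and then in $u_t$. This yields

$$
\mathbb E[\Phi_t^i(a_s,a_s')\mid\mathcal G_t]\le\chi\,\mathbb E[(\Phi_t^i)^2\mid\mathcal G_t]^{1/2}.
$$

The event $\{Y_t\ne X_t\}$ belongs to $\mathcal G_t$, so Cauchy–Schwarz gives

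$$
|\Delta_{t+1}-\Delta_{t+2}|\le80r\chi\sqrt{p_t}\,\|\Phi_t^i\|_2. \tag{11}
$$

*The last block.* Integrate along the segment from $u_{m-1}$ to $\tilde u_{m-1}$. The same argument, with one application of Lemma 7, gives

$$
|\Delta_m|\le40r\sqrt{\chi\,p_{m-1}}\,\|(B_{m-1}^\top g_m)^i\|_2. \tag{12}
$$

Now combine (10), (11), (12) and Lemma 8. ∎

**Lemma 10.** *For a suitable universal $C_0$, the hypotheses of Theorem 3 imply*

$$
|\nabla\tilde\pi^mf|^2\le M^2e^{-2cm}\,\tilde\pi^m|\nabla f|^2
$$

*for all $m\ge0$ and all $f\in C^1$ with bounded gradient.*

*Proof.* Let $\alpha_m$ be the best constant in $|\nabla P^mf|\le\alpha_m(P^m|\nabla f|^2)^{1/2}$. It is finite by (6), and $\alpha_0=1$. The Markov property gives $\|g_t\|_2\le\alpha_{m-t}\|g_m\|_2$. Moreover, $\nabla f_0(x)=\mathbb E[A_0^\top g_1]$ and $\|A_0-B_0\|\le1/20$.

Take the $\ell^2$ norm over $i$ in Lemma 9, using Minkowski's inequality and (9). Since $\frac1{20}+0.26\cdot\frac{41}{40}\le\frac13$, we obtain

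$$
\alpha_m\le\tfrac13\alpha_{m-1}+10\varepsilon\chi_1\sum_{t=0}^{m-2}e^{-2\lambda t}\alpha_{m-t-2}+2\chi_1e^{-2\lambda(m-1)}.
$$

If $\varepsilon\le\lambda/(80\chi_1)$, then $\alpha_m\le10\chi_1e^{-\lambda m}$ by induction. Indeed, the three terms are at most $1/2$, $1/4$ and $1/4$ of this bound.

An incomplete block has a Jacobian of norm at most $e^L$, by (13). The corresponding constant for $\tilde\pi^m$ is therefore at most $20\chi_1e^{-\lambda T^2m}$. Finally, $r^2\le1600LR^2+2$, so we can choose $C_0$ such that $M\ge20480\chi\chi_1$. Then $K/M\le\lambda/(80\chi_1)$, $20\chi_1\le M$ and $\lambda T^2\ge c$. ∎

The last ingredient is Kuwada's duality [16]. We include its short proof in our setting.

**Lemma 11.** *Let $m\ge1$. If $|\nabla\tilde\pi^mf|^2\le\alpha^2\tilde\pi^m|\nabla f|^2$ for all $f\in C^1$ with bounded gradient, then $\mathcal W^2(\delta_x\tilde\pi^m,\delta_y\tilde\pi^m)\le\alpha|x-y|$.*

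*Proof.* Let $\Xi(x)$ be the state after $m$ transitions, as a function of the initial point with the velocities fixed. The hypothesis reads

$$
|\mathbb E[D\Xi(x)^\top\nabla f(\Xi(x))]|\le\alpha\|\nabla f(\Xi(x))\|_2.
$$

Since $\Xi(x)$ has a density, this extends to Lipschitz $f$ by mollification.

For bounded Lipschitz $\varphi$, let $\varphi_s(z)=\inf_{z'}\{\varphi(z')+|z-z'|^2/(2s)\}$. This function is Lipschitz in $(s,z)$ and solves $\partial_s\varphi_s=-\frac12|\nabla\varphi_s|^2$ almost everywhere. Put $x_s=x+s(y-x)$. For almost every $s$, it is almost surely differentiable at $(s,\Xi(x_s))$. Hence

$$
\frac d{ds}\mathbb E\varphi_s(\Xi(x_s))\le\alpha|x-y|\,\|\nabla\varphi_s(\Xi(x_s))\|_2-\tfrac12\|\nabla\varphi_s(\Xi(x_s))\|_2^2\le\tfrac12\alpha^2|x-y|^2.
$$

Integrate over $[0,1]$ and apply Kantorovich duality. ∎

## 4. A Priori Estimates

We keep the normalization of Section 3.1.

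**Lemma 12.** *The bounds (6) hold. Moreover, for $t\le T$,*

$$
\|\partial_xq_t-I\|\le LT^2,\qquad\|T^{-1}\partial_vq_t-(t/T)I\|\le LT^2. \tag{13}
$$

*Proof.* By (1), both derivatives solve an equation

$$
G_t=c_tI+\int Db(q_s)G_s\,\mathsf w_t(ds),\qquad0\le c_t\le1.
$$

Hence $\max_t\|G_t\|\le(1-LT^2/2)^{-1}$, which gives (13). Let $\hat G_t$ solve the same equation, along the same trajectory, with $Db$ replaced by its block-diagonal part. Then $\hat G_t$ is block diagonal and obeys the same bounds. Subtracting the equations gives

$$
\max_t\|G_t-\hat G_t\|\le\frac{\varepsilon T^2/2}{(1-LT^2/2)^2}\le\varepsilon T^2.
$$

Let $\mathsf a_s$ and $\mathsf b_s$ be $\partial_xq_T$ and $T^{-1}\partial_vq_T$ for the $s$-th transition of a block. Then

$$
A=\mathsf a_{m_*}\cdots\mathsf a_1,\qquad B=\frac1{m_*}\sum_s\mathsf a_{m_*}\cdots\mathsf a_{s+1}\mathsf b_s.
$$

Each $G$ in (6) is thus an average of products of at most $2m_*$ such factors. So $\|G-I\|\le e^{2L}-1\le1/40$. Replacing each factor by its hatted version changes $G$ by at most $2\varepsilon e^{2L}$. Therefore $\|G^\circ\|\le4\varepsilon e^{2L}\le5\varepsilon$. ∎

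**Lemma 13.** *Let $z=y^i-x^i$. If $|z|\ge2R$ and $|y-x|\le\frac32|z|$, then*

$$
|Q^i(y,v,\omega)-Q^i(x,v,\omega)|\le(1-K/4)|z|.
$$

*Proof.* By (13), throughout the block the difference of the two trajectories stays within $(e^L-1)|y-x|\le|z|/60$ of $y-x$. Its norm is thus at most $2|z|$, and its $i$-th component $z_s$ satisfies $|z_s|\ge R$.

Let $F_s$ be the difference of the forces on particle $i$. Change particle $i$ first, using (A2), and then the others, using (A3). Since $\varepsilon\le K/100$,

$$
z_s\cdot F_s\le-K|z_s|^2+2\varepsilon|z||z_s|\le-0.9K|z|^2,\qquad|F_s|\le1.1\Lambda|z|.
$$

Within a single transition, (1) gives $|z_s-z_0|\le0.55\Lambda T^2|z|$. Therefore, by (2),

$$
|z_T|^2-|z_0|^2=\int(z_T+z_0)\cdot F_s\,\mathsf w_T(ds)\le\frac{T^2}2\big(-1.8K+2\Lambda^2T^2\big)|z|^2\le-\frac{KT^2}2|z|^2.
$$

Sum over the $m_*=T^{-2}$ transitions and take square roots. ∎

## 5. Proofs of Results for the Spin Glass

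We use the normalized norms $|\cdot|_p$, the inner product $\langle p,u\rangle=n^{-1}\sum_ip_iu_i$, and the distance $\operatorname{dist}$ induced by $|\cdot|_2$. Products and functions of vectors are taken entrywise.

The mechanism is as follows. A coupling can try to concentrate the discrepancy on few particles, but $J$ then creates a small discrepancy at many particles. Such a spread-out discrepancy grows in mean square, however the velocities are coupled.

### 5.1. The SK Matrix Is Spreading

**Lemma 14.** *There is a universal $\kappa>0$ such that the SK matrix is $\kappa$-spreading outside an event of exponentially small probability.*

*Proof.* The bound $\|J\|\le1$ is standard. If $|u|_2=1$, then $3Ju$ is centered Gaussian with covariance $I+uu^\top/n$. Gaussian concentration gives $\mathbb P[|Ju|_1\le1/6]\le e^{-c_1n}$ for a universal $c_1>0$.

It suffices to treat $\Sigma=\{u:|u|_2=1,\ |u|_1\le\kappa\}$. Deleting the entries of modulus below $\kappa^{-1/2}$ moves $u\in\Sigma$ by at most $\kappa^{1/4}$ and leaves at most $\kappa^{3/2}n$ entries. So for small $\kappa$, the set $\Sigma$ has a $1/12$-net of size at most $e^{c_1n/2}$. A union bound gives $|Ju|_1\ge1/12\ge\kappa$ on $\Sigma$. ∎

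### 5.2. The Averaged Jacobian

Rescale so that $T^2=2$. This preserves the form of (5). Let $N=T/h$, $S=\kappa/400$, $K\le S/3$ and $\beta\le K/2$. Assumption 2 and (2) hold with

$$
L=2S,\qquad\Lambda=3K,\qquad R=4S\ell/K,\qquad\varepsilon=2\beta.
$$

Also $e^{-U}$ is integrable and $L_H=S/\ell$. This proves Theorem 6(a) for small $\beta_0$.

Write $q_j$ for the position at time $jh$, and put $w_{jl}=\mathsf w_{jh}(\{lh\})$. Then $w_{jl}\le w_{Nl}$, $\sum_lw_{Nl}=1$ and $w_{N0}=1/N$. For angles $\theta=(\theta_0,\dots,\theta_N)$, consider the scalar recursion

$$
y_j=y_0-\sum_{l<j}w_{jl}\big[(2K-S\cos\theta_l)y_l+F_l\big].
$$

Let $a_j(\theta)$ be its solution for $y_0=1$ and $F=0$. Define $g_l(\theta)$ by $y_N=a_Ny_0-\sum_{l<N}g_lF_l$. These functions are affine in each $\cos\theta_j$. The function $a_l$ involves only $\theta_0,\dots,\theta_{l-1}$, and $g_l$ only $\theta_{l+1},\dots,\theta_{N-1}$. As in (13),

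$$
|a_l-1|\le\kappa/100,\qquad|g_l-w_{Nl}|\le w_{Nl}\,\kappa/100. \tag{14}
$$

Let $\operatorname{av}$ denote the average over independent uniform $\theta_1,\dots,\theta_N$. Each $\operatorname{av}g_l$ is a constant, and

$$
\operatorname{av}a_N=\alpha+\sigma\cos\theta_0,\qquad|\alpha-1|\le4K,\qquad\sigma=S\operatorname{av}g_0\in\Big[\frac S{2N},\frac{2S}N\Big].
$$

Fix $K$ such that $Kh^2$ is transcendental, and so small that

$$
\rho^2:=\alpha^2+\sigma^2/2>1.
$$

Given $\eta>0$, the symbol $\mathcal O$ denotes any sum of a diagonal matrix of norm at most $\eta$ and a matrix of norm at most $\eta\beta$.

**Lemma 15.** *For every $\eta>0$ and every sufficiently small $\ell$, there is $\beta_0\in(0,\eta]$ such that the following holds for $\beta\le\beta_0$ and all $n,J,x$. For $j=1,2$,*

$$
\mathbb E\,\partial_xq_N=\operatorname{diag}(\alpha+\sigma\cos(x/\ell))-\beta J\Gamma(x)+\mathcal O, \tag{15}
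$$

$$
\mathbb E[\operatorname{diag}(\cos(jq_N/\ell))\,\partial_xq_N]=\mathcal O,\qquad|\mathbb E\cos(jq_N/\ell)|_\infty\le\eta. \tag{16}
$$

*Here $\Gamma(x)$ is diagonal and $\|\Gamma(x)-I\|\le\kappa/30$.*

*Proof.* Implicit constants depend only on $N$. Evaluate $a_l$ and $g_l$ at the phases $\theta^i_j=q^i_j/\ell$ of each particle. Differentiating (1) gives

$$
\partial_xq_N=\operatorname{diag}(a_N)-\beta\sum_{l<N}\operatorname{diag}(g_l)\,J\operatorname{diag}(a_l)+O(\beta^2) \tag{17}
$$

in operator norm.

*Decoupling.* Let $\hat q^i$ be the one-particle Verlet trajectory in which the interaction force $-\beta(Jq_l)_i$ is replaced by its expectation. Let $\hat\theta^i=\hat q^i/\ell$. These phases are independent for different $i$. The function $(Jq_l)_i$ is $2$-Lipschitz in $\xi$, so its variance is at most $4$. By (1), $\|\theta^i_l-\hat\theta^i_l\|_2=O(\beta/\ell)$.

If $\Delta$ is a random diagonal matrix and $G$ is a random matrix with $\|G\|\le1$, then Cauchy–Schwarz gives

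$$
\|\mathbb E[\Delta G]\|,\ \|\mathbb E[G\Delta]\|\le\max_i\|\Delta_{ii}\|_2.
$$

So replacing $\theta$ by $\hat\theta$ changes the expectation of the first term of (17) by a diagonal matrix of norm $O(\beta/\ell)$. It changes that of the second by $O(\beta^2/\ell)$. After this replacement, the expectation of the second term factorizes, up to a diagonal matrix of norm $O(\beta)$. The same statements hold with the additional factor $\cos(j\theta_N)$.

*Equidistribution.* Treating the sine term as a forcing of the harmonic recursion, we can write

$$
\hat\theta^i_j=\frac{c_j+s_j\xi_i}{\ell}+\sum_{1\le l<j}r_{jl}\sin\hat\theta_l^i,\qquad1\le j\le N.
$$

The $c_j$ are deterministic, and the $r_{jl}$ depend only on $K,S,h$. Also $s_0=0$, $s_1=h$ and $s_{j+1}=(2-2Kh^2)s_j-s_{j-1}$. Thus $s_j/h$ is an integer polynomial of degree $j-1$ in $Kh^2$, and $s_1,\dots,s_N$ are rationally independent.

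The Fourier coefficient of the law of $((c_j+s_j\xi_i)/\ell)_j$ at $\mathbf m\in\mathbb Z^N\setminus\{0\}$ has modulus $e^{-(\mathbf m\cdot s)^2/(2\ell^2)}$. As $\ell\to0$, this vector therefore becomes uniform on the torus, uniformly in the $c_j$. The phases are its image under a fixed continuous triangular shear, which preserves the uniform measure. Hence

$$
\mathbb E\varphi(\hat\theta^i)-(\operatorname{av}\varphi)(x_i/\ell)\to0
$$

for every continuous $\varphi$ on the torus, uniformly in $n,i,J,\beta,x$.

This gives (15) with $\Gamma=\operatorname{diag}(\sum_l\operatorname{av}g_l\,\operatorname{av}a_l)$, which satisfies the stated bound by (14). It gives (16) because $a_N$ and $g_l$ do not involve $\theta_N$. To make the errors small enough, choose $\ell$ first and then $\beta_0$. ∎

### 5.3. One Step of an Arbitrary Markovian Coupling

Consider a transition $(X,Y)\to(X',Y')$. Put $u=Y-X$ and

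$$
\bar u=\mathbb E_\xi\,q_N(Y,\xi)-\mathbb E_\xi\,q_N(X,\xi).
$$

Thus $\bar u$ is the conditional mean of the next difference. Define $u'$ and $\bar u'$ from $(X',Y')$ in the same way. For $a\ge1$, set

$$
[u]_a=\max\{\langle p,u\rangle:\ |p|_2\le1,\ |p|_\infty\le a\},
$$

$$
\mathcal T_a=\big\{p:\ |p|_2\le1,\ |p|_\infty\le a,\ \operatorname{dist}(Jp,[-a,a]^n)\le\sqrt\eta\big\}.
$$

The norm $[\cdot]_a$ measures the spread-out part of a vector. It satisfies $|u|_1\le[u]_a\le|u|_2$, and $[\Delta u]_a\le\|\Delta\|\,[u]_a$ for diagonal $\Delta$. The test vectors in $\mathcal T_a$ are nearly insensitive to the force exerted by a concentrated discrepancy.

Integrating (15) along the segment from $X$ to $Y$ gives

$$
\bar u=\alpha u+\sigma\ell\big(\sin(Y/\ell)-\sin(X/\ell)\big)-\beta J\Gamma u+\mathcal Ou, \tag{18}
$$

with $\Gamma$ diagonal and $\|\Gamma-I\|\le\kappa/30$. For small $\eta$, the first two terms and the diagonal part of $\mathcal O$ together multiply each $u_i$ by at least $1/2$. From this and (13),

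$$
[u]_a\le2[\bar u]_a+4\beta|u|_2,\qquad|\bar u-u|_2\le|u|_2/10. \tag{19}
$$

An event holds *with overwhelming probability* (w.o.p.) if its conditional probability given the past is at least $1-Ce^{-c'n}$. The constants may depend on all fixed parameters, but not on $n$, $J$, the past or the coupling. We use only one probabilistic fact about the coupling:

> **(C)** Let $G$ be determined by the past and Lipschitz for $|\cdot|_2$, with a fixed constant. Then w.o.p. each of $G(X')$ and $G(Y')$ lies within any fixed tolerance of its conditional mean.

This is Gaussian concentration for each marginal, since $q_N$ is $2$-Lipschitz in $\xi$.

**Lemma 16.** *There is a universal $C_1$ such that the following holds if $\eta$ is small in terms of $\alpha,\sigma,\kappa$, and $\ell,\beta$ are as in Lemma 15. For every $a\ge1$ there is $a'\ge2a$, depending only on $a,\ell,\eta$, with the property below. Put*

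$$
\mathcal D=[\bar u]_a,\qquad\mathcal E=\max_{p\in\mathcal T_a}\langle p,\bar u\rangle,
$$

*and define $\mathcal D',\mathcal E'$ from $\bar u'$ and $a'$. Let $0<\delta\le\eta\beta\ell/a'$. Then w.o.p., if $|u|_2,|u'|_2\le\delta$, we have*

$$
\mathcal E'\ge\max\big(\sqrt\rho\,\mathcal E,\ \tfrac\sigma2\mathcal D\big)-C_1\big(\eta\mathcal D+\eta\mathcal D'+\sqrt\eta\,\beta\delta\big), \tag{20}
$$

$$
\mathcal D+\mathcal D'\ge\kappa\beta\delta/10\qquad\text{whenever }|\bar u|_2\ge\delta/2. \tag{21}
$$

*Proof.* Write $\mathrm{err}$ for any quantity bounded by a universal multiple of $\eta\mathcal D+\eta\mathcal D'+\sqrt\eta\beta\delta$. By (19) and $\beta\le\eta$, the quantities $\eta[u]_a$, $\eta[u']_{a'}$ and $\beta[u']_{a'}$ are of this form. Let $\theta'=X'/\ell$. Let $p$ be determined by the past, with $|p|_2\le1$ and $|p|_\infty\le a$. We use (C) a bounded number of times, and all statements below hold w.o.p.

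*Step 1: consequences of the marginal laws.* Applying (C) to a linear function gives

$$
|\langle p,u'\rangle-\langle p,\bar u\rangle|\le\eta\beta\delta. \tag{22}
$$

This needs no bound on $|p|_\infty$, $u$ or $u'$.

Next apply (C) to $G(x)=(\ell/j)\langle p,\sin(jx/\ell)\rangle$, for $j=1,2$. By (16), the conditional mean of $G(Y')-G(X')$ is $\langle p,\mathcal Ou\rangle=\mathrm{err}$. By Taylor's formula, $G(Y')-G(X')$ differs from $\langle p\cos j\theta',u'\rangle$ by at most $a\delta^2/\ell\le\eta\beta\delta$. Thus

$$
\langle p\cos j\theta',u'\rangle=\mathrm{err}. \tag{23}
$$

Let $p'=p\,(\psi_0+\psi_1\cos\theta')$, where $|\psi_0|+|\psi_1|\le2$. Equation (18) for $(X',Y')$ and Taylor's formula give

$$
\langle p',\bar u'\rangle=\langle p'(\alpha+\sigma\cos\theta'),u'\rangle-\beta\langle Jp',\Gamma'u'\rangle+\mathrm{err}.
$$

Expand the product in $1$, $\cos\theta'$ and $\cos2\theta'$. By (22) and (23),

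$$
\langle p',\bar u'\rangle=\big(\alpha\psi_0+\tfrac\sigma2\psi_1\big)\langle p,\bar u\rangle-\beta\langle Jp',\Gamma'u'\rangle+\mathrm{err}. \tag{24}
$$

If $p'\in\mathcal T_{a'}$, clipping the entries of $Jp'$ at $\pm a'$ gives

$$
|\langle Jp',\Gamma'u'\rangle|\le2[u']_{a'}+2\sqrt\eta\,\delta.
$$

In that case the interaction term in (24) is itself $\mathrm{err}$.

*Step 2: new test vectors.* Let $Z=J(p\cos\theta')$. By (16), its conditional mean satisfies $|\mathbb EZ|_2\le\eta$. Each $Z_i$ is a $(2a/\ell)$-Lipschitz function of the Gaussian velocity. Its centered fourth moment is therefore $O((a/\ell)^4)$. For $H$ large in terms of $a,\ell,\eta$,

$$
\mathbb E\operatorname{dist}(Z-\mathbb EZ,[-H,H]^n)^2\le H^{-2}\,\mathbb E|Z-\mathbb EZ|_4^4\le\eta^2.
$$

By (C), $\operatorname{dist}(Z,[-H,H]^n)\le3\eta$. Set $a'=2a+H$. For small $\eta$, it follows that $p\cos\theta'\in\mathcal T_{a'}$.

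Now suppose that $p\in\mathcal T_a$, and let $p'=\rho^{-3/2}p\,(\alpha+\sigma\cos\theta')$. Then $|p'|_\infty\le a'$. By (16) and (C),

$$
|p'|_2^2\le\rho^{-3}(\rho^2+2\eta)\le1.
$$

Moreover,

$$
\operatorname{dist}(Jp',[-a',a']^n)\le\rho^{-3/2}(\alpha\sqrt\eta+3\eta)\le\sqrt\eta.
$$

Both final inequalities hold for small $\eta$, because $\rho>1$ and $\alpha\le\rho$. Hence $p'\in\mathcal T_{a'}$.

*Step 3: conclusion.* Apply (24) to a maximizer for $\mathcal E$ with $(\psi_0,\psi_1)=\rho^{-3/2}(\alpha,\sigma)$. Apply it also to a maximizer for $\mathcal D$ with $(\psi_0,\psi_1)=(0,1)$. By Step 2, this gives (20).

For (21), take $p=\operatorname{sign}(J\bar u)$ and $(\psi_0,\psi_1)=(1,0)$. By (24),

$$
\beta\langle Jp,\Gamma'u'\rangle\le2\mathcal D+\mathcal D'+\mathrm{err}.
$$

On the other hand, (22) for the vector $Jp$ and the spreading property give

$$
\langle Jp,\Gamma'u'\rangle\ge|J\bar u|_1-\eta\delta-\frac{\kappa\delta}{30}\ge\frac{\kappa\delta}2-\mathcal D-\eta\delta-\frac{\kappa\delta}{30}.
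$$

For small $\eta$, these two inequalities imply $4(\mathcal D+\mathcal D')\ge0.4\,\kappa\beta\delta$. ∎

### 5.4. The Two Copies Cannot Stay Close

Write $u_t=Y_t-X_t$.

**Lemma 17.** *Let $\eta$ be sufficiently small, and let $\ell$ and $\beta>0$ be as in Lemma 15. There is $m\in\mathbb N$ such that, for every sufficiently small $\delta>0$,*

$$
\mathbb P\big[|u_t|_2>\delta,\ \ |u_{t+j}|_2\le\delta\text{ for }1\le j\le m\big]\le Ce^{-c'n}.
$$

*The constants $C,c'>0$ do not depend on $n$, $J$, $t$ or the coupling.*

*Proof.* Fix $s\in(0,1)$ with $\rho_1:=(1-s)\sqrt\rho>1$. Let $a^{(1)}=1$ and $a^{(j+1)}=(a^{(j)})'$. Define $\mathcal D_j$ and $\mathcal E_j$ from $\bar u_{t+j}$ and $a^{(j)}$, and put

$$
\mathcal V_j=\mathcal E_j+C_1\eta\mathcal D_j.
$$

We choose $m$ below, independently of $\delta$, and take $\delta\le\eta\beta\ell/a^{(m)}$. Suppose that the event in the lemma occurs, and discard the exceptional events of the $m$ transitions involved.

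In (20), bound the maximum from below by the convex combination with weights $1-s$ and $s$, or by its second entry. For small $\eta$, this gives

$$
\mathcal V_{j+1}\ge\max\big(\rho_1\mathcal V_j,\ \tfrac\sigma4\mathcal D_j\big)-C_1\sqrt\eta\,\beta\delta,\qquad1\le j<m. \tag{25}
$$

By (19), $|\bar u_t|_2\ge0.9\delta$. Apply (22) with $p=\bar u_t/|\bar u_t|_2$ to get $|u_{t+1}|_2\ge0.8\delta$. Hence $|\bar u_{t+1}|_2\ge\delta/2$, and (21) gives $\max(\mathcal D_1,\mathcal D_2)\ge\kappa\beta\delta/20$.

Take $\eta$ so small that

$$
C_1\sqrt\eta\le\min(1,\rho_1-1)\,\sigma\kappa/400.
$$

Then (25) shows that $\mathcal V_2$ or $\mathcal V_3$ is at least $\sigma\kappa\beta\delta/100$. From that index on, (25) gives $\mathcal V_{j+1}\ge\frac12(1+\rho_1)\mathcal V_j$. However,

$$
\mathcal V_m\le(1+C_1\eta)|\bar u_{t+m}|_2\le3\delta.
$$

This is a contradiction once $m$ is large in terms of $\rho_1,\sigma,\kappa,\beta$. So the event is contained in the union of the discarded events. ∎

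*Proof of Theorem 6(b).* Choose $\eta$ as in Lemma 17, and then $\ell$ and $\beta_0$ as in Lemma 15 and part (a). Decrease $\delta$ so that Lemma 17 applies and $|u_0|_2>\delta$.

Modify the coupling so that the copies move together after their first meeting. The result is still Markovian and has the same meeting time. If the copies meet by time $t$, there is a last time $s<t$ with $|u_s|_2>\delta$, and the event of Lemma 17 occurs at $s$. A union bound over $s$ completes the proof. ∎
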